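# ON THE EXACT DUAL FORM OF B-STATIONARITY FOR A CLASS OF OBSTACLE CONTROL PROBLEMS WITHOUT AMPLE CONTROLS

Claude

*Autonomous unpublished manuscript*

We study the optimal control of scalar elliptic obstacle problems whose controls are localized or bounded, so that minimizers need not be strongly stationary. We replace the multiplier of strong stationarity by an ordered pair of multipliers. The resulting convex system always implies B- and M-stationarity. Suppose that the inactive set is open and the operator has the unique continuation property. Then the system is equivalent to B-stationarity for distributed controls on any open set without an upper bound, and for unconstrained Neumann controls. This gives an exact formula for the Fréchet normal cone to the feasible set, with no assumption on the biactive set. For distributed controls with the usual quadratic cost, the equivalence extends to continuous two-sided $H^1$ bounds if the control region is connected and the upper bound is positive, or if the control region is the whole domain and the upper bound is nonnegative. It can fail for a negative upper bound, and the analogous stationarity test in finite dimensions is coNP-hard.

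*Keywords:* mathematical programs with equilibrium constraints, obstacle problem, B-stationary points, S-stationary points, M-stationary points, Fréchet normal cone

*Classification:* 49K21, 49J40, 49J53, 90C33

## 1. INTRODUCTION

A feasible point of a *mathematical program with equilibrium constraints* (MPEC) is B(ouligand)-stationary if it admits no feasible direction of first-order descent. To express this by multipliers, one has to compute the Fréchet normal cone to the feasible set. For strongly regular variational inequalities over polyhedra, Henrion, Outrata and Surowiec [9] gave an inner approximation of this cone, which corresponds to S(trong)-stationarity. They proved it exact under a range condition, which holds when the controls parametrize the inequality amply. The prototype in function space is the obstacle problem with unconstrained controls acting on the whole domain ([12]). Wachsmuth [15] obtained S-stationarity also under control bounds $u_a\le 0<u_b$ (in the sign convention of a lower obstacle), and showed by examples that neither inequality can be dropped.

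For other bounds, and for controls confined to a subdomain or to the boundary, the literature offers weaker systems of C(larke) or M(ordukhovich) type (cf. [8, 10, 13, 16]). These do not exclude descent directions. To our knowledge, the only exact dual description available in this situation uses a separate multiplier for every splitting of the biactive set into an active and an inactive part.

The purpose of this paper is to show that, for large classes of such problems, two splittings suffice: the one which holds all biactive points on the obstacle, and the one which releases them all. We prove first that B-stationarity follows whenever the two corresponding multipliers are pointwise ordered. This enlarges the inner approximation of [9]. We then show that the order can always be arranged, provided the inactive set is open, unique continuation holds, and the controls belong to one of the classes in Theorems 3.4 and 3.5. These comprise subdomain controls without an upper bound and unconstrained Neumann controls. For a quadratic control cost they also comprise regular two-sided bounds, with $u_b>0$ on a connected control region or $u_b\ge0$ on the whole domain. In all these cases B-stationarity is *equivalent* to a convex multiplier system, whether or not S-stationarity holds. Section 4 relates this system to M- and S-stationarity and to global optimality, and Section 5 shows where the equivalence ends.

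Testing with two complementary branches goes back to [12] and to the proof of [9, Theorem 3.1]. It also underlies the Q-stationarity of Benko and Gfrerer [2], a necessary condition in finite dimensions. Multipliers of individual branches are combined into M-multipliers in [7]. Our sufficiency proof rests on a variant of the Lewy–Stampacchia inequality [11].

We write $v^+$ and $v^-$ for the positive and negative parts of a function, $1_O$ for the characteristic function of a set $O$, and $(\cdot,\cdot)$ for the $L^2$ inner product. The annihilator of a subspace $L$ is $L^\perp$, and $K^+$ is the cone of functionals that are nonnegative on $K$. "Quasi-everywhere" is abbreviated q.e.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

We consider the MPEC

$$\min_{u,y}\{J(u,y)\mid u\in U_{ad},\ y=S(u)\},\tag{1}$$

where $S$ is the solution mapping to the generalized equation

$$0\in Ay-f-\gamma^*u+N_C(y),\qquad C:=\{y\in V\mid y\ge\psi\}.\tag{2}$$

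Here $\Omega\subset\mathbb R^n$ is a bounded domain, and we admit two types of control.

- **(D)** $V=H_0^1(\Omega)$, $X=\Omega$, and $\Sigma\subseteq\Omega$ is open and carries the Lebesgue measure. The operator $\gamma$ is the restriction to $\Sigma$.
- **(N)** $n\ge2$, $\Omega$ is Lipschitz, $V=H^1(\Omega)$, $X=\overline\Omega$, and $\Sigma\subseteq\partial\Omega$ is relatively open and carries the surface measure. The operator $\gamma$ is the trace on $\Sigma$.

In both cases $U:=L^2(\Sigma)$ and $U_{ad}:=\{u\in U\mid u_a\le u\le u_b\}$, with measurable and possibly infinite bounds $u_a<u_b$. Further, $J$ is continuously differentiable on $U\times V$, $f\in V^*$, $\psi\in H^1(\Omega)$, $C\neq\emptyset$, and

$$\langle Ay,v\rangle=\int_\Omega(\Lambda\nabla y\cdot\nabla v+a_0yv).$$

The coefficients are bounded and measurable on $\mathbb R^n$, $\Lambda$ is symmetric and uniformly positive definite, and $a_0\ge0$. We assume that $A$ is coercive and put $\|v\|^2:=\langle Av,v\rangle$. Note that

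$$\langle Av,w\rangle=0\quad\text{whenever } vw=0 \text{ a.e.}\tag{3}$$

Functions are identified with their quasi-continuous representatives on $X$; see [3, Section 6.4] and [5] for the standard facts on capacity used below. Relations on subsets of $\Sigma$ are understood almost everywhere.

Let $\Gamma$ be the feasible set of (1) and fix $(\bar u,\bar y)\in\Gamma$. Then $\bar\xi:=A\bar y-f-\gamma^*\bar u$ is a nonnegative measure concentrated on the contact set $Z:=\{\bar y=\psi\}$. The *inactive set* is $I:=X\setminus Z$. Put

$$L:=\{v\in V\mid v=0\text{ q.e. on }Z\},\qquad W:=\{v\in V\mid v=0\ \ \bar\xi\text{-a.e.}\},\qquad K:=\{v\in W\mid v^-\in L\}.$$

The spaces $L\subseteq W$ are closed, and each contains, together with $v$, every $w\in V$ with $|w|\le|v|$. The set $K$ is the critical cone, and $K^+\subseteq L^\perp$. For $g\in V^*$, let $z=\sigma(g)$ be the unique solution of

$$z\in K,\qquad \eta:=Az-g\in K^+,\qquad\langle\eta,z\rangle=0.\tag{4}$$

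The mapping $\sigma$ is nonexpansive. By Mignot's theorem [12], it is the Hadamard directional derivative of the solution of (2) with respect to the load. Since $z^-\in L$, we have $\langle\eta,z^+\rangle=0$ in (4), and therefore

$$\langle\eta,v\rangle=0\quad\text{for all }v\in W\text{ with }0\le v\le z^+.\tag{5}$$

The control can be increased on $\Sigma_+:=\{\bar u<u_b\}$ and decreased on $\Sigma_-:=\{\bar u>u_a\}$. The tangent cone to $U_{ad}$ at $\bar u$ is

$$T=\{h\in U\mid h^+=0\text{ off }\Sigma_+,\ h^-=0\text{ off }\Sigma_-\}.$$

With $(c,e):=\nabla J(\bar u,\bar y)\in U\times V^*$, the point $(\bar u,\bar y)$ is *B-stationary* if

$$\langle e,\sigma(\gamma^*h)\rangle+(c,h)\ge0\qquad\forall\,h\in T.\tag{6}$$

This is equivalent to $-(c,e)\in\widehat N_\Gamma(\bar u,\bar y)$, where $\widehat N$ is the Fréchet normal cone. Indeed, the inclusion gives (6) for $h\in U_{ad}-\bar u$, and these directions generate a dense subcone of $T$. Conversely, let $u_k\to\bar u$ in $U_{ad}$ and $t_k:=\|u_k-\bar u\|>0$. Along a subsequence, $(u_k-\bar u)/t_k$ converges weakly to some $h\in T$. As $\gamma$ is compact, $(S(u_k)-\bar y)/t_k\to\sigma(\gamma^*h)$, so (6) yields the inclusion. In particular, local solutions of (1) are B-stationary.

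Write $\mu(p):=e-Ap$. The set of *weak multipliers* is

$$\mathcal P:=\{p\in W\mid \mu(p)\in L^\perp,\ \ c+\gamma p\ge0\text{ on }\Sigma_+,\ \ c+\gamma p\le0\text{ on }\Sigma_-\}.$$

The point $(\bar u,\bar y)$ is *S-stationary* if some $p\in\mathcal P$ satisfies both $p\in K$ and $\mu(p)\in K^+$. We call it *M-stationary* if some $p\in\mathcal P$ satisfies

$$\mu(p)\in K^+,\qquad\langle\mu(p),p^-\rangle=0.\tag{7}$$

In finite dimensions, (7) is one of the sharpened forms of M-stationarity in [7]. In the terminology of [16], the biactive points where $p<0$ are counted as inactive.

The exactness results require two assumptions.

- **(A1)** The set $I$ is open in $X$.
- **(A2)** If a weak solution of $-\operatorname{div}(\Lambda\nabla q)+a_0q=0$ in a connected open subset of $\mathbb R^n$ vanishes on a set of positive measure, then it vanishes identically.

Assumption (A1) holds whenever $\bar y-\psi$ is continuous, for instance in case (D) with $n\le3$, $f\in L^2(\Omega)$ and $\psi$ continuous. Under (A1), the Lipschitz functions with compact support in $I$ are dense in $L$. Assumption (A2) holds for constant coefficients, because the solutions are then analytic.

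We call $q\in V$ *harmonic* if $Aq\in L^\perp$, and denote by $\mathcal H$ the orthogonal projection of $V$ onto the harmonic elements. Thus $v-\mathcal Hv\in L$, so that $\mathcal Hv=v$ q.e. on $Z$ and $\mathcal HW\subseteq W$. The difference of two weak multipliers is harmonic.

**Lemma 2.1.**

1. If $v\in K$, then $\mathcal Hv\ge0$.
2. Let (A1) hold and let $O$ be a connected component of $I$. Then $1_OL\subseteq L$, and $\mathcal Hv=0$ on $O$ whenever $v=0$ on $O$.

*Proof.* If $v\in K$, then $\mathcal Hv\in K+L=K$. Hence $(\mathcal Hv)^-\in L$, and (3) gives $0=\langle A\mathcal Hv,(\mathcal Hv)^-\rangle=-\|(\mathcal Hv)^-\|^2$.

Multiplication by $1_O$ preserves the class of Lipschitz functions with compact support in $I$ and does not increase their norms. By density, $1_OL\subseteq L$. If $v=0$ on $O$, then $w:=1_O\mathcal Hv=1_O(\mathcal Hv-v)\in L$, and $0=\langle A\mathcal Hv,w\rangle=\|w\|^2$. $\square$

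**Lemma 2.2 (a Lewy–Stampacchia estimate).** Let $h\in U$, let $d\in V$ with $d^-\in L$, and put $\eta:=Ad-\gamma^*h$. Assume that $\langle\eta,v\rangle=0$ for all $v\in W$ with $0\le v\le d^+$. Then

$$\langle\eta,q\rangle\le(h^-,\gamma q)\qquad\text{for every harmonic }q\in W\text{ with }q\ge0.$$

*Proof.* For $\varepsilon>0$, split $q=v_\varepsilon+q_\varepsilon$ with $v_\varepsilon:=\min\{q,d^+/\varepsilon\}$ and $q_\varepsilon:=(q-d^+/\varepsilon)^+$. By assumption $\langle\eta,v_\varepsilon\rangle=0$. Since $0\le q_\varepsilon\le q$,

$$\langle\eta,q\rangle=\langle Ad,q_\varepsilon\rangle-(h,\gamma q_\varepsilon)\le\langle Ad^+,q_\varepsilon\rangle-\langle Ad^-,q_\varepsilon\rangle+(h^-,\gamma q).$$

We have $\langle Ad^-,q\rangle=0$ because $q$ is harmonic, and $\langle Ad^-,v_\varepsilon\rangle=0$ by (3). Hence $\langle Ad^-,q_\varepsilon\rangle=0$. Again by (3), $\langle A(q-d^+/\varepsilon),q_\varepsilon\rangle=\|q_\varepsilon\|^2$, so that

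$$\langle Ad^+,q_\varepsilon\rangle=\varepsilon\big(\langle Aq,q_\varepsilon\rangle-\|q_\varepsilon\|^2\big)\le\tfrac\varepsilon4\|q\|^2 .$$

It remains to let $\varepsilon\searrow0$. $\square$

## 3. COMPUTING $\widehat N_\Gamma$

### 3.1. An inner and an outer approximation

We distribute the two sign conditions of S-stationarity over two multipliers. An *ordered pair* is a pair $(p,\hat p)$ with

$$p,\hat p\in\mathcal P,\qquad p\le\hat p,\qquad\mu(p)\in K^+,\qquad\hat p\in K.\tag{8}$$

If such a pair exists, we call $(\bar u,\bar y)$ *O(rder)-stationary*. System (8) consists of linear equations and inequalities, and S-stationarity is the special case $p=\hat p$.

**Theorem 3.1 (an inner approximation).** Every O-stationary point is B-stationary. Equivalently,

$$-\widehat N_\Gamma(\bar u,\bar y)\supseteq\left\{\begin{bmatrix}\nu-\gamma p\\ Ap+\mu\end{bmatrix}\ \middle|\ \begin{array}{l}p\in W,\ \ \mu\in K^+,\ \ \nu\in U,\\ \nu\ge0\ \text{ on }\Sigma_+,\\ \nu+\gamma\mathcal H(p^-)\le0\ \text{ on }\Sigma_-\end{array}\right\},\tag{9}$$

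and the right-hand side consists exactly of those $(c,e)$ for which (8) is solvable.

*Proof.* Let $(p,\hat p)$ be an ordered pair and $q:=\hat p-p$. Take $h\in T$ and $d,\eta$ as in Lemma 2.2. From $e=Ap+\mu(p)$ and $Ad=\gamma^*h+\eta$ we obtain

$$\langle e,d\rangle+(c,h)=\langle\mu(p),d\rangle+\langle\eta,p\rangle+(c+\gamma p,h).\tag{10}$$

As $q$ is harmonic and nonnegative, Lemma 2.2 gives $\langle\eta,p\rangle\ge\langle\eta,\hat p\rangle-(h^-,\gamma q)$. Moreover, $(c+\gamma p,h^+)\ge0$. The last two terms in (10) are therefore bounded below by $\langle\eta,\hat p\rangle-(c+\gamma\hat p,h^-)$. Since $c+\gamma\hat p\le0$ on $\Sigma_-$, we arrive at

$$\langle e,d\rangle+(c,h)\ge\langle\mu(p),d\rangle+\langle\eta,\hat p\rangle .\tag{11}$$

By (5), this applies to $d=\sigma(\gamma^*h)$. Then $d\in K$ and $\eta\in K^+$, so both terms on the right are nonnegative. This proves (6).

We turn to the last assertion. For an ordered pair, $\hat p-p^+=\min\{\hat p,q\}\in K$. Lemma 2.1 yields

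$$0\le\mathcal H(\hat p-p^+)=\mathcal H(q-p^-)=q-\mathcal H(p^-).$$

Hence $p$, $\mu(p)$ and $\nu:=c+\gamma p$ satisfy the conditions in (9). Conversely, given $(p,\mu,\nu)$ as in (9), put $\hat p:=p+\mathcal H(p^-)$. Then $p\le\hat p$, both elements belong to $\mathcal P$, and $\hat p\in p^++L\subseteq K$. $\square$

For unconstrained controls, the approximation in [9, Theorem 3.1] corresponds to the part of (9) with $p\in K$, that is, with $\mathcal H(p^-)=0$. An outer approximation is obtained by dropping the order relation from (8).

**Proposition 3.2 (an outer approximation).** If $(\bar u,\bar y)$ is B-stationary, then

$$\text{there exist } p^0,p^1\in\mathcal P\ \text{ with }\ p^0\in K\ \text{ and }\ \mu(p^1)\in K^+ .\tag{12}$$

*Proof.* Let $\mathcal B$ be one of the convex cones $L\times K^+$ and $K\times W^\perp$. For $(z,\eta)\in\mathcal B$, (4) gives $\sigma(Az-\eta)=z$. On the convex cone of triples $w=(h,z,\eta)\in T\times\mathcal B$, define

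$$\lambda(w):=\langle e,z\rangle+(c,h),\qquad Rw:=Az-\eta-\gamma^*h .$$

By (6) and the nonexpansiveness of $\sigma$, we have $\lambda(w)+\|e\|\,\|Rw\|\ge0$. Consequently,

$$\varphi(g):=\inf_w\{\lambda(w)+\|e\|\,\|g-Rw\|\}$$

is sublinear on $V^*$, with $|\varphi(g)|\le\|e\|\,\|g\|$ and $\varphi(Rw)\le\lambda(w)$. The Hahn–Banach theorem provides $p\in V$ with $\langle\cdot,p\rangle\le\varphi$. Thus

$$\langle\mu(p),z\rangle+\langle\eta,p\rangle+(c+\gamma p,h)\ge0\qquad\forall\,(h,z,\eta)\in T\times\mathcal B.$$

Varying $h$ gives the sign conditions on $\Sigma_\pm$. For $\mathcal B=L\times K^+$ we get in addition $\mu(p)\in L^\perp$ and $p\in K$. For $\mathcal B=K\times W^\perp$ we get $\mu(p)\in K^+$ and $p\in W$. $\square$

### 3.2. Exact formulae

To close the gap, we have to turn (12) into (8). The pointwise maximum of $p^0$ and $p^1$ respects the inequalities in $\mathcal P$, but may violate the adjoint equation in $I$. Restoring the equation increases the function, and this must not happen on $\Sigma_-$.

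**Lemma 3.3.** Let (A1) and (12) hold, and put $q:=p^0-p^1$. Suppose that on every component of $I$ which meets $\Sigma_-$ in a set of positive measure, either $q\ge0$ or $q\le0$. Then $(\bar u,\bar y)$ is O-stationary.

*Proof.* Since $q=\mathcal Hq=\mathcal H(q^+)-\mathcal H(q^-)$, we may define

$$\hat p:=p^1+\mathcal H(q^+)=p^0+\mathcal H(q^-).$$

Then $\hat p\in W$ and $\mu(\hat p)\in L^\perp$. By Lemma 2.1, $\hat p\ge p^1$ and $\hat p\ge p^0$. In particular, $\hat p\in K$ and $c+\gamma\hat p\ge0$ on $\Sigma_+$.

On $Z$ we have $\hat p=\max\{p^0,p^1\}$ q.e. On a component of $I$ where $q\le0$, Lemma 2.1 gives $\mathcal H(q^+)=0$, so $\hat p=p^1$. Likewise, $\hat p=p^0$ on a component where $q\ge0$. As $I$ has at most countably many components, $\gamma\hat p$ agrees with $\gamma p^0$ or $\gamma p^1$ at almost every point of $\Sigma_-$. Hence $c+\gamma\hat p\le0$ there, and $(p^1,\hat p)$ is an ordered pair. $\square$

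We call a component of $I$ *saturated* if it meets $\Sigma_-$ in a set of positive measure but $\Sigma_+\cap\Sigma_-$ only in a null set. If $u_b\equiv+\infty$, then $\Sigma_+=\Sigma$ and there are no saturated components.

**Theorem 3.4 (localized and boundary controls).** Let (A1) and (A2) hold, and assume one of the following:

1. case (D), and $I$ has no saturated component (as is automatic for $u_b\equiv+\infty$);
2. case (N), with $u_a\equiv-\infty$ and $u_b\equiv+\infty$.

Then equality holds in (9). Moreover, for every objective, B-stationarity, condition (12) and O-stationarity are equivalent.

*Proof.* In view of Theorem 3.1 and Proposition 3.2, it suffices to derive (8) from (12). The function $q=p^0-p^1$ is harmonic, and $\gamma q=0$ on $\Sigma_+\cap\Sigma_-$. Let $O$ be a component of $I$ which meets $\Sigma_-$ in a set of positive measure. Then $q$ solves the homogeneous equation in $O\cap\Omega$. We show that $q=0$ on $O$, so that Lemma 3.3 applies.

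Under assumption 1, $q$ vanishes on a subset of $O$ of positive measure, and the claim follows from (A2).

Under assumption 2, choose a ball $Q$ centred in $O\cap\Sigma$ with $Q\cap\overline\Omega\subseteq O$ and $Q\cap\partial\Omega\subseteq\Sigma$. Since $\gamma q=0$, the extension of $q$ by zero belongs to $H^1(Q)$. Test functions in $C_c^\infty(Q)$ restrict to elements of $L$, so this extension solves the homogeneous equation in $Q$. By (A2), $q=0$ on $Q\cap\Omega$. The set $O\cap\Omega$ is connected because $\Omega$ is Lipschitz, and a second application of (A2) gives $q=0$ on $O$. $\square$

For unconstrained controls, the theorem says that $(\bar u,\bar y)$ is B-stationary if and only if there is $p\in W$ with

$$c+\gamma p=0,\qquad e-Ap\in K^+,\qquad\gamma\mathcal H(p^-)=0.$$

S-stationarity would require $\mathcal H(p^-)=0$ in all of $\Omega$. Loosely speaking, the sign condition on $p$ survives only on the part of the biactive set that lies in $\Sigma$ or can be reached from $\Sigma$ through $I$.

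For the usual control cost, saturated components can be dealt with by conditions on the data. We shall use the following construction. Given $\hat p\in\mathcal P$, put $w:=\sigma(-\mu(\hat p))$. By (4),

$$\mu(\hat p-w)=\mu(\hat p)+Aw\in K^+,\qquad\langle\mu(\hat p-w),w\rangle=0,\qquad w\ge0.\tag{13}$$

For the last relation, note that $Aw\in L^\perp$ by the first one. Thus $w=\mathcal Hw$, and Lemma 2.1 applies.

**Theorem 3.5 (two-sided bounds).** Consider case (D) under (A1) and (A2), with $J(u,y)=j(y)+\frac\alpha2\|u\|^2$ and $\alpha>0$. Let $u_a,u_b\in C(\Sigma)\cap H^1_{loc}(\Sigma)$ satisfy $u_a<u_b$ everywhere, the choice $u_a\equiv-\infty$ being also admitted. Assume one of the following:

1. $\Sigma$ is connected and $u_b>0$ on $\Sigma$;
2. $\Sigma=\Omega$ and $u_b\ge0$.

Then B-stationarity, condition (12) and O-stationarity are equivalent. In particular, every such local solution of (1) is O-stationary.

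*Proof.* Again, let (12) hold. As in the previous proof, $q=p^0-p^1$ vanishes on each non-saturated component of $I$ which meets $\Sigma_-$ in a set of positive measure. If there is no saturated component, we are done by Lemma 3.3.

Let $O$ be saturated. Since $c=\alpha\bar u$, the sign conditions in $\mathcal P$ give

$$\bar u=\max\{u_a,\min\{u_b,-\gamma p^0/\alpha\}\}\in H^1_{loc}(\Sigma).$$

Choose a component $O'$ of $O\cap\Sigma$ which meets $\Sigma_-$ in a set of positive measure. Almost everywhere on $O'$, $\bar u$ equals one of the bounds. If $u_a$ is finite, then $(\bar u-u_a)/(u_b-u_a)$ is a $\{0,1\}$-valued function in $H^1_{loc}(O')$, and hence constant. Whether or not $u_a$ is finite, we therefore have $\bar u=u_b$ on $O'$. Consequently,

$$p^0\le-\alpha u_b\quad\text{and}\quad p^1\le-\alpha u_b\qquad\text{on }O'.\tag{14}$$

Put $p_L:=p^0-\mathcal Hp^0=p^1-\mathcal Hp^1\in L$. By Lemma 2.1, $\mathcal Hp^0\ge0$, and so $p_L\le p^0$.

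Suppose that assumption 1 holds. The set $O'$ is a component of $I\cap\Sigma$, so $\partial O'\cap\Sigma$ does not meet $I$. If $\phi$ is Lipschitz with compact support in $I$, it follows that $1_{O'}\phi\in H^1(\Sigma)$, with $H^1$ norm at most that of $\phi$. By density, $1_{O'}p_L\in H^1(\Sigma)$. On any ball compactly contained in $\Sigma$ we have $u_b\ge\delta$ for some $\delta>0$, and there (14) yields

$$1_{O'}=\min\{1,-1_{O'}p_L/(\alpha\delta)\}.$$

Thus $1_{O'}\in H^1_{loc}(\Sigma)$. As $\Sigma$ is connected, $1_{O'}=1$ a.e. in $\Sigma$. Hence $\bar u=u_b$ on $\Sigma$, and $\Sigma_+$ is a null set. With $w$ from (13) for $\hat p=p^0$, the pair $(p^0-w,p^0)$ is then an ordered pair.

Suppose now that assumption 2 holds, so that $O'=O$. By (14), $\mathcal Hp^1=p^1-p_L\le|p_L|$ on $O$. Lemma 2.1 shows that

$$v:=1_O(\mathcal Hp^1)^+=\min\{(\mathcal Hp^1)^+,\,1_O|p_L|\}\in L.$$

By (3), $0=\langle A\mathcal Hp^1,v\rangle=\|v\|^2$. Therefore $q=\mathcal Hp^0-\mathcal Hp^1\ge0$ on $O$. This holds for every saturated component, and Lemma 3.3 completes the proof. $\square$

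No sign condition is imposed on $u_a$. Thus Theorem 3.5 includes the cases $u_a>0$ and $u_b=0$ with $\Sigma=\Omega$, in which S-stationarity can fail by [15].

## 4. USING ORDERED PAIRS TO OBTAIN OTHER OPTIMALITY CONDITIONS

We first show that O-stationarity lies between S- and M-stationarity. This needs neither (A1) nor (A2).

**Theorem 4.1 (using O-stationarity to obtain M-stationarity).** If $(p,\hat p)$ is an ordered pair, then there is $\tilde p\in\mathcal P$ with $p\le\tilde p\le\hat p$ which satisfies (7).

*Proof.* Take $w$ from (13) and put $\tilde p:=\hat p-w\le\hat p$. The function $v:=(p-\tilde p)^+\in W$ satisfies $0\le v\le w$, so $\langle\mu(\tilde p),v\rangle=0$ by (5). Hence

$$\|v\|^2=\langle A(p-\tilde p),v\rangle=\langle\mu(\tilde p)-\mu(p),v\rangle\le0 .$$

Thus $p\le\tilde p\le\hat p$, which together with (13) gives $\tilde p\in\mathcal P$ and $\mu(\tilde p)\in K^+$. Finally, $0\le\tilde p^-\le w+\hat p^-$ and $\hat p^-\in L$, so $\langle\mu(\tilde p),\tilde p^-\rangle=0$. $\square$

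The exact formula also tells us when the second multiplier is needed.

**Corollary 4.2.** Let (A1) and (A2) hold and let the controls be unconstrained. Then B-stationarity implies S-stationarity for every objective if and only if there is no harmonic $q\in W\setminus\{0\}$ with $q\ge0$ and $\gamma q=0$.

*Proof.* If there is no such $q$, then $p=\hat p$ in every ordered pair, and Theorem 3.4 applies. If there is one, take $c=0$ and $e=-Aq$. Then $(-q,0)$ is an ordered pair, so the point is B-stationary. Suppose that $p\in K$ and $\mu(p)=-A(q+p)\in K^+$. Testing with $q+p\in K$ gives $p=-q$. Hence $q=p^-\in L$, which is impossible for a nonzero harmonic element. $\square$

Such a $q$ exists, for example, if $Z$ contains an open ball that is disjoint from $\Sigma$ and carries no mass of $\bar\xi$.

Ordered pairs can also replace S-multipliers in sufficient conditions. For $p=\hat p$, the following criterion is of the type found in [1, 4].

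**Proposition 4.3 (global optimality).** Let $J(u,y)=j(y)+\frac\alpha2\|u\|^2$ with $j$ convex. Suppose that an ordered pair satisfies

$$\hat p+\beta(\bar y-\psi)\ge0,\qquad\mu(p)+\beta\bar\xi\ge0$$

for some $\beta\ge0$ with $\beta\|\gamma\|^2\le2\alpha$. Then $(\bar u,\bar y)$ is a global solution of (1).

*Proof.* Let $(u,y)\in\Gamma$, $\xi:=Ay-f-\gamma^*u$, $h:=u-\bar u$, $d:=y-\bar y$ and $\eta:=\xi-\bar\xi$. Since $d^-\le\bar y-\psi$ and $d^+\le y-\psi$, the assumptions of Lemma 2.2 hold, and so does (11).

As $d^-\in L$, we have $\langle\mu(p)+\beta\bar\xi,d\rangle\ge0$. On $\{y=\psi\}$ we have $\hat p\ge\beta d$, so $\langle\eta,\hat p\rangle=\langle\xi,\hat p\rangle\ge\beta\langle\xi,d\rangle$. The right-hand side of (11) is therefore at least

$$\beta\langle\eta,d\rangle=\beta\big(\|d\|^2-(h,\gamma d)\big)\ge-\tfrac\beta4\|\gamma\|^2\|h\|^2 .$$

By convexity, $J(u,y)-J(\bar u,\bar y)\ge\langle e,d\rangle+(c,h)+\frac\alpha2\|h\|^2\ge0$. $\square$

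## 5. LIMITS OF THE EXACT FORMULAE

The sign condition on $u_b$ in Theorem 3.5 cannot be omitted, nor can the exclusion of saturated components in Theorem 3.4.

**Example 5.1 (a negative upper bound).** Consider case (D) with $\Omega=\Sigma=(0,4)$, $Ay=-y''$, $\psi(t)=-\operatorname{dist}(t,\{1,2,3\})$, $u_a\equiv-\infty$ and $u_b\equiv-1$.

Let $p^0$ be the piecewise linear function with nodes at the multiples of $\frac12$ that vanishes at all nodes except $p^0(\frac12)=2$ and $p^0(\frac52)=1$. Let $r^1$ be piecewise linear with values $0,0,-1,1,0$ at the nodes $0,1,2,3,4$. Put

$$p^1:=p^0+r^1,\qquad e:=Ap^1,\qquad\bar u:=\min\{-1,-p^0\},\qquad f:=-\bar u,$$

and $J(u,y):=\langle e,y\rangle+\frac12\|u\|^2$. Then $\bar y=0$, $\bar\xi=0$, $Z=\{1,2,3\}$, $\Sigma_+=(\frac14,\frac34)$ and $\Sigma_-=\Omega$.

The set $\mathcal P$ consists of the functions $p=p^0+r$, where $r\in V$ is linear between consecutive integers, $r(1)=0$, and $p\le1$ on $[1,4]$. It contains $p^0$ and $p^1$, with $\mu(p^1)=0$ and $\mu(p^0)=\delta_1-3\delta_2+3\delta_3$, where $\delta_k$ is the Dirac measure at $k$.

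Let $h\in T$, and let $(z,\eta)$ solve (4) with $g=h$. If $z(2)=0$, then all terms on the right of (10), with $d=z$, are nonnegative for $p=p^0$. If $z(2)>0$, then $\eta$ has no mass at $2$, and they are nonnegative for $p=p^1$. So (6) holds. For small $\|h\|$ we have $|z'|\le1$, hence $z\ge\psi$ and $S(\bar u+h)=z$. Thus $(\bar u,\bar y)$ is a strict local solution.

Suppose that $(p^0+r,\,p^0+\hat r)$ is an ordered pair. Then $\hat r(2)$ and $\hat r(3)$ are nonnegative, and the bound at $t=\frac52$ forces both to vanish. Hence $r(3)\le0$. But $\mu(p^0+r)\in K^+$ requires

$$1+r(2)\ge0\qquad\text{and}\qquad-3-2r(2)+r(3)\ge0,$$

so $r(3)\ge1$. This contradiction shows that the point is not O-stationary.

Theorem 3.4 depends essentially on unique continuation, which is not available on networks. Hardness of stationarity tests is known for piecewise affine functions ([14]). The next statement shows that it already occurs in the discrete analogue of the unconstrained case.

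**Proposition 5.2 (finite dimensions).** Consider (1), (2) with $V=\mathbb R^m$, $C=\mathbb R^m_+$ and unconstrained controls. Let $\gamma$ be a coordinate projection and $A$ a symmetric positive definite matrix with nonpositive off-diagonal entries. For rational data, deciding B-stationarity is coNP-hard.

*Proof.* Given a $0$–$1$ matrix $E$, let $\kappa$ be one plus the sum of its entries, and put

$$A:=\begin{bmatrix}\kappa\,\mathrm{Id}&-E^T\\-E&\mathrm{Id}\end{bmatrix}.$$

This matrix is positive definite. Let the controls act on the first block, and take $\bar u=0$, $\bar y=(\mathbf 1,0)$ and $f=A\bar y$. As $h$ varies, $\sigma(\gamma^*h)$ runs through all vectors $(s,(Es)^+)$. Since $|t|=2t^+-t$, condition (6) with $c=0$ can express the nonnegativity of any linear combination of terms $|s_i+s_j|$, $i\ne j$.

Take a graph on $\{1,\dots,N\}$ with edge set $\mathcal E$, and an integer $k\ge1$. For $x=(x_0,\dots,x_{N+1})$, define

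$$\varphi(x):=(k-1)|x_0-x_{N+1}|-\sum_{ij\in\mathcal E}|x_i-x_j|+N\sum_{i=1}^N\big(|x_0-x_i|+|x_i-x_{N+1}|-|x_0-x_{N+1}|\big).$$

As $\varphi(x)=\int\varphi(1_{\{x>\tau\}})\,d\tau$, it suffices to test nonnegativity on $0$–$1$ vectors. For such a vector, $\varphi\ge0$ if $x_0=x_{N+1}$. Otherwise, $\varphi$ equals $k-1$ minus the size of the cut defined by $x$. So $\varphi\ge0$ if and only if no cut has $k$ or more edges, which is coNP-hard to decide ([6]).

Finally, introduce variables $x_j'$ and replace each $|x_i-x_j|$ by $|x_i+x_j'|$. Add $\rho\sum_j|x_j+x_j'|$, where $\rho$ is the sum of the absolute values of the coefficients in $\varphi$. The new function is at least $\varphi(x)$, with equality at $x'=-x$, and it has the required form. $\square$

In finite dimensions, (8) is a linear feasibility problem. Unless P = NP, Theorem 3.4 therefore has no counterpart for general networks. Among the cases left open here are Neumann controls with bounds and problems whose inactive set is only quasi-open.
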